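# How much can smoothing gain? Converse theorems and examples for smoothed empirical processes under mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_n\}$ be a stationary strongly mixing sequence with a bounded marginal density, and suppose that its smoothed empirical process converges weakly to a continuous centered Gaussian process. We study how large the supremum norm of the classical empirical process can then be. If $\alpha(n)=O(1/n)$, the classical process converges as well. If $\alpha(n)=O(n^{-\theta})$ with $1/3<\theta<1$, its norm is $o_P((\log n/\log\log n)^{1/2})$. If $0<\theta<1/3$, its norm is $o_P(n^{\gamma})$ for every $\gamma>(1-3\theta)/(6+6\theta)$. Absolutely regular examples, with ordinary second-order kernels, show that the rate $1/n$, the logarithmic order and the exponent are all best possible.

*AMS classification:* Primary 60F17; secondary 60G10; 62G30

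*Keywords:* Smoothed empirical processes; Weak convergence; Strong mixing; Tauberian theorems; Counterexamples

## 1. Introduction

Let $\{X_n,n\in\mathbb Z\}$ be a strictly stationary sequence with d.f. $F$ and bounded density $f$, and write $\mathscr M_a^b=\sigma(X_i,\,a\le i\le b)$. Its strong mixing coefficients are

$$\alpha(n)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|: A\in\mathscr M_{-\infty}^0,\ B\in\mathscr M_n^\infty\}.$$

The coefficient $\beta(n)$ of absolute regularity is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge n}$ and the product of their laws. One has $\alpha(n)\le\beta(n)\le\varphi(n)$, where $\varphi$ is the uniform mixing coefficient.

Let $F_n$ be the empirical d.f. of $X_1,\dots,X_n$, and let $K_n$ be continuous d.f.'s tending weakly to the unit mass at $0$. In the kernel case $K_n$ has density $a_n^{-1}k(\cdot/a_n)$, where $k$ is a probability density and $a_n\downarrow0$. With $g*K=\int g(\cdot-t)\,dK(t)$, put

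$$\widehat F_n=F_n*K_n,\quad U_n=n^{1/2}(F_n-F),\quad \widehat U_n=n^{1/2}(\widehat F_n-F),\quad B_n=n^{1/2}(F*K_n-F).$$

Thus $\widehat U_n=U_n*K_n+B_n$. We write $\|\cdot\|$ for the supremum norm.

The estimator $\widehat F_n$ goes back to Nadaraya (1964), and Falk (1983) showed that for independent data it improves on $F_n$ in the second order. Weak convergence of $\widehat U_n$ for such data was studied by Yukich (1992) and van der Vaart (1994). Degenhardt, Puri, Sun and van Zuijlen (1996) assumed $\sum n^2\varphi(n)^{1/2}<\infty$, a smooth density and a second-order kernel. They proved that $\widehat U_n$ converges to the centered Gaussian process with covariance

$$\sum_{i\in\mathbb Z}\operatorname{Cov}(\mathbf 1\{X_0\le s\},\mathbf 1\{X_i\le t\})\tag{1.1}$$

iff $n^{1/4}a_n\to0$. Their sufficiency proof starts from the convergence of $U_n$ and establishes

$$n^{1/2}\|\widehat F_n-F_n\|\xrightarrow{\rm p}0.\tag{1.2}$$

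Beutner and Zähle (2023) also proceed from the classical process to the smoothed one, for much more general dependent data. The convergence of $U_n$ which such arguments require holds if $\sum\beta(n)<\infty$ (Doukhan et al., 1995), or if $\alpha(n)=O(n^{-\theta})$ with $\theta>1$ (Rio, 2017, Theorem 7.2).

These results leave open whether $\widehat U_n$ can converge when $U_n$ does not, so that smoothing would improve the rate of convergence itself. For independent data this happens for certain large classes of functions (Giné and Nickl, 2008; Radulović and Wegkamp, 2009), but of course not for half-lines. The closest result in the converse direction that we know is due to Dehling et al. (2009). They pass from the central limit theorem for Lipschitz functions to the convergence of $U_n$, assuming a fourth moment bound.

In this paper we assume that $\widehat U_n$ converges and ask what follows for $U_n$. We show that (1.2) follows when $\alpha(n)=O(1/n)$, and that no weaker rate suffices. For slower polynomial rates smoothing can gain an unbounded factor. We find its exact order for $1/3<\theta<1$ and its exact exponent for $\theta<1/3$, together with the dependence on the bandwidth. Section 2 contains the statements and Section 3 the proofs.

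## 2. Results

The following conditions will be used.

- **(W)** $\widehat U_n\xrightarrow{\mathscr L}V$ in $C[-\infty,\infty]$, where $V$ is a centered Gaussian process.
- **(M$_\theta$)** $\alpha(n)=O(n^{-\theta})$.
- **(K$_b$)** For some $C$ and all large $n$, $K_n(Cn^{-b})-K_n(-Cn^{-b})\ge3/4$.

In the kernel case (K$_b$) holds if $a_n=O(n^{-b})$. Our first theorem shows that nothing is gained at individual points, and that the bandwidth restriction of Degenhardt et al. is necessary without any smoothness assumption.

**Theorem 2.1.** *Suppose that* (W) *holds, and that* (M$_\theta$) *holds for some $\theta>0$.*

(a) *$\|B_n\|\to0$, and $\sup_x\mathbb P(|U_n(x)-\widehat U_n(x)|>\varepsilon)\to0$ for every $\varepsilon>0$.*

(b) *$n^{1/2}\int\min(t^2,1)\,dK_n(t)\to0$. In particular* (K$_{1/4}$) *holds, and $n^{1/4}a_n\to0$ in the kernel case.*

For $\theta=1$ the approximation is uniform.

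**Theorem 2.2.** *Let $\alpha(n)=O(1/n)$, and let $V$ be a centered Gaussian process with paths in $C[-\infty,\infty]$. Then $\widehat U_n\xrightarrow{\mathscr L}V$ iff $U_n\xrightarrow{\mathscr L}V$ in $D[-\infty,\infty]$ and $\|B_n\|\to0$. In that case* (1.2) *holds.*

To describe slower rates, put

$$\ell_n=\Big(\frac{\log n}{\log\log n}\Big)^{1/2},\qquad \gamma(\theta,b)=\frac1{(1+\theta)(1+2b)}-\frac12 .$$

**Theorem 2.3.** *Suppose that* (W), (M$_\theta$) *and* (K$_b$) *hold, with $0<\theta<1$ and $1/4\le b<1/2$.*

(a) *If $\gamma(\theta,b)<0$, then $\|U_n\|=o_P(\ell_n)$.*

(b) *If $\gamma(\theta,b)\ge0$, then $\|U_n\|=o_P(n^{\gamma})$ for every $\gamma>\gamma(\theta,b)$.*

For the examples, the marginal law and the estimator may be prescribed, subject to the following condition.

- **(A)** $f$ has a bounded derivative on $\mathbb R$. The kernel $k$ has mean zero and finite variance, and is absolutely continuous with $k'$ of bounded variation. Moreover $a_n\downarrow0$ and $n^{1/4}a_n\to0$.

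The Gaussian and Epanechnikov kernels qualify.

**Theorem 2.4.** *Let $f$, $k$ and $a_n$ satisfy* (A). *Let the positive sequences $\lambda(n)$ and $r_n$ be as in one of the following cases.*

(a) *$\lambda$ is nonincreasing, $\limsup n\lambda(n)=\infty$, $n^{1/2}a_n\to\infty$, and $r_n=1$.*

(b) *$\lambda(n)=n^{-\theta}$ with $0<\theta<1$, $\liminf n^ba_n>0$ for some $b\in(1/4,1/2)$, and $r_n=o(\ell_n)$.*

(c) *$\lambda$, $a_n$ and $b$ are as in* (b), *and $r_n=n^\gamma$ with $0\le\gamma<\gamma(\theta,b)$.*

*Then there is a strictly stationary sequence with marginal density $f$ and $\beta(n)\le\lambda(n)$ for all $n\ge1$, such that the series* (1.1) *converges absolutely and* (W) *holds with this covariance, while*

$$\|U_{n_j}\|/r_{n_j}\xrightarrow{\rm p}\infty\quad\text{along some sequence }n_j\to\infty .\tag{2.1}$$

**Remark.** (a) By Theorem 2.1(b) one may always take $b=1/4$ in Theorem 2.3. Taking $a_n=n^{-b}$ with $b$ close to $1/4$ in Theorem 2.4, we obtain the following picture under (W).

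| Mixing rate | Classical process | What cannot be improved |
|---|---|---|
| $\alpha(n)=O(1/n)$ | converges to $V$ | the rate $O(1/n)$ |
| $1/3<\theta<1$ | norm $o_P(\ell_n)$ | the order $\ell_n$ |
| $0<\theta<1/3$ | norm $o_P(n^{(1-3\theta)/(6+6\theta)+\varepsilon})$ | the exponent |

On the boundary $\gamma(\theta,b)=0$ we determine the exponent, which is zero, but not the exact order.

(b) Under (A) and (W), bandwidths $a_n=O(n^{-1/2})$ give $\|U_n\|=O_P(1)$ whatever the dependence. This follows from (3.11) below and the monotonicity of $F_n$. So a lower restriction on $a_n$ is needed in Theorem 2.4(a).

## 3. Proofs

Constants $C,c>0$ may change from line to line. They do not depend on $n$, on $\varepsilon$, or on the measures and intervals considered. Let $Z_n$ have d.f. $K_n$.

For a signed measure $\mu$ on $\mathbb R$ of total variation at most 4, put

$$S_n(\mu)=n\int(F_n-F)\,d\mu,\qquad \sigma^2(\mu)=\operatorname{Var}\int V\,d\mu .$$

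Then $S_n(\mu)$ is a sum of $n$ stationary centered terms bounded by 4. An interval $J=(s,t]$ is identified with $\delta_t-\delta_s$, masses at $\pm\infty$ being dropped. We also write $d(s,t)=(\mathbb E(V(s)-V(t))^2)^{1/2}$.

The first lemma shows that the limiting variance controls the sums at every finite sample size.

**Lemma 3.1.** *Assume* (W) *and* (M$_\theta$), *and let $\kappa=\theta/(1+\theta)$. For all $\mu$ as above, $n\ge1$, $x>0$ and $u\in\mathbb R$,*

$$\mathbb P(|S_n(\mu)|>x)\le C(n\sigma^2(\mu)x^{-2}+x^{-\kappa}),\tag{3.1}$$

$$|1-\mathbb Ee^{iuS_n(\mu)}|\le C(n\sigma^2(\mu)u^2+|u|^\kappa).\tag{3.2}$$

**Proof.** Drop $\mu$ from the notation, and let $\phi_n(u)=\mathbb Ee^{iuS_n}$ and $\psi_n=1-|\phi_n|^2$. Shifting the second of two adjacent blocks by $m$ places gives

$$|\phi_{n+n'}(u)-\phi_n(u)\phi_{n'}(u)|\le8m|u|+16\alpha(m).$$

For $0<|u|\le1$ take $m=\lceil|u|^{-1/(1+\theta)}\rceil$. With $e(u)=C|u|^\kappa$ we obtain, for all $u$ and all integers $l\ge1$,

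$$|\phi_{ln}(u)-\phi_n(u)^l|\le \tfrac12le(u),\qquad \psi_{ln}(u)\ge1-(1-\psi_n(u))^l-le(u).\tag{3.3}$$

Suppose first that $\mu$ has a density $g$ whose Fourier transform has compact support. We invert the smoothing as in Wiener's lemma. Choose a real $v\in L^1$ whose transform equals 1 on that support. Let $\check K_n$ be the law of $-Z_n$, and put $v_n=v-v*\check K_n$. Since $v_n\to0$ in $L^1$, the function

$$g_n=g+g*v_n+g*v_n*v_n+\cdots$$

is defined for large $n$ and tends to $g$ in $L^1$. Taking transforms shows that $g_n*\check K_n=g$. Hence

$$n^{-1/2}S_n+\int B_ng_n=\int\widehat U_ng_n\xrightarrow{\rm d}{\rm N}(0,\sigma^2).\tag{3.4}$$

Fix $n$, $u$ and an even integer $q$ with $q^\kappa\ge4$, and let $l=q^2/2$. Put

$$y_0=\psi_n(u),\qquad y_j=\min\{y_0,\,2^j\psi_{l^jn}(q^{-j}u)\}.$$

Because $1-\cos qz\le q^2(1-\cos z)$, we have $\psi_m(t/q)\ge q^{-2}\psi_m(t)$ for all $m$ and $t$. So (3.3) gives, with $z=2^{-j}y_j$,

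$$\psi_{l^{j+1}n}(q^{-j-1}u)\ge z/2-z^2/8-4^{-j-1}le(u).$$

It follows that $y_{j+1}\ge y_j-2^{-j-2}y_0-2^{-j-1}le(u)$, and therefore $y_j\ge y_0/2-le(u)$ for all $j$. Another application of (3.3), with $2^j$ blocks, gives

$$\psi_{q^{2j}n}(q^{-j}u)\ge1-\exp(le(u)-y_0/2)-2^{-j}e(u).$$

By (3.4) the left side tends to $1-\exp(-n\sigma^2u^2)$ as $j\to\infty$. Thus $\psi_n(u)\le2n\sigma^2u^2+2le(u)$.

The truncation and symmetrization inequalities now yield (3.1) for $S_n-c_n$, where $c_n$ is a median of $S_n$. In particular $\mathbb P(|S_n-c_n|>x_n)\le1/4$ for $x_n=C(\sigma\sqrt n+1)$. Applying this to $S_{2n}$ and to its two halves, we find $|c_{2n}-2c_n|\le x_{2n}+2x_n$. Since $c_n/n\to0$ by the ergodic theorem,

$$|c_n|\le\sum_{j\ge0}2^{-j-1}|c_{2^{j+1}n}-2c_{2^jn}|\le C(\sigma\sqrt n+1).$$

This proves (3.1) for $x\ge2|c_n|$. For smaller $x$ its right side is at least 1 if $C$ is large.

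For general $\mu$, let $\mu_j$ be its convolutions with the Fejér kernels. Then $\sigma(\mu_j)\to\sigma(\mu)$. Also $S_n(\mu_j)\to S_n(\mu)$ a.s., because a.s. no $X_i$ is an atom of $\mu$. So (3.1) extends to $\mu$ by Fatou's lemma.

Finally let $u\ne0$ and $\delta=n\sigma^2u^2+|u|^\kappa$. By (3.3), and (3.1) with $x=1/(8|u|)$,

$$|1-\phi_n(u)^j|\le1/8+C_1j\delta\le1/2\quad\text{for }0\le j\le j_0=\lfloor1/(4C_1\delta)\rfloor .$$

If $j_0\ge1$, then $|\sum_{j<j_0}\phi_n(u)^j|\ge j_0/2$, and so $|1-\phi_n(u)|\le1/j_0\le8C_1\delta$. If $j_0=0$, then $8C_1\delta>2$. This proves (3.2). □

**Proof of Theorem 2.1.** Let $\mu$ be $\delta_x$ minus the law of $x-Z_n$. Then $\sigma(\mu)\le\mathbb E\,d(x,x-Z_n)\to0$ uniformly in $x$, and (3.1) gives

$$\sup_x\mathbb P(|U_n(x)+B_n(x)-\widehat U_n(x)|>\varepsilon)\to0.\tag{3.5}$$

Fix $x$. By (3.1), $U_n(x)=O_P(1)$, so $B_n(x)$ is bounded. Moreover, for every $u$,

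$$\mathbb Ee^{iuU_n(x)}=\exp(-iuB_n(x)-\tfrac12u^2\mathbb EV(x)^2)+o(1).$$

Inserting this in (3.3) with $l=2$ shows that $B_{2n}(x)-\sqrt2B_n(x)\to0$. Hence $\sqrt2\limsup|B_n(x)|\le\limsup|B_n(x)|$, which forces $B_n(x)\to0$.

If $x_n\to x\in[-\infty,\infty]$, then $U_n(x_n)-U_n(x)$ and $\widehat U_n(x_n)-\widehat U_n(x)$ tend to zero in probability, by (3.1) and (W). So $B_n(x_n)\to0$ by (3.5). Part (a) follows by compactness.

For (b), let $h$ be the convolution of $f$ with the standard normal density, and put

$$q(z)=\mathbb Eh(X_1+z)=\frac1{2\pi}\int|\mathbb Ee^{isX_1}|^2e^{-s^2/2}\cos(sz)\,ds .$$

Then $q(0)-q(z)\ge c\min(z^2,1)$. On the other hand,

$$q(0)-\mathbb Eq(Z_n)=\int h\,d(F-F*K_n)\le n^{-1/2}\|B_n\|\int|h'| .$$

This gives the first claim of (b). Hence $n^{1/4}Z_n\to0$ in probability, which gives the others. □

By part (a), $V$ is a.s. constant on every interval on which $F$ is constant. Compactness and dominated convergence therefore give

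$$\lim_{\delta\downarrow0}\ \mathbb E\sup_{|F(s)-F(t)|\le\delta}|V(s)-V(t)|^2=0.\tag{3.6}$$

The *fall* of a sequence $(z_j)$ on $[i,i']$ is $\max_{i\le j\le j'\le i'}(z_j-z_{j'})$. It is subadditive over adjacent intervals. Let $D_n(J)$ be the fall of $(S_j(J))$ on $[0,n]$, where $S_0=0$.

For a short interval $J$, the sums $S_j(J)$ may rise quickly but can only fall slowly. This allows very long gaps when we estimate their fall. The next proof begins with a one-sided form of Ottaviani's argument; see Bücher (2015) and Dedecker et al. (2026) for two-sided forms under strong mixing.

**Lemma 3.2.** *Assume* (W) *and* (M$_\theta$). *There is $C_0\ge1$ such that, if $0<a\le1$, $\mathbb P(X_1\in J)\le a$, $r\ge1$ is an integer and $x\ge C_0(\sigma(J)\sqrt{n/r}+1)$, then*

$$\mathbb P(D_n(J)>29rx)\le e^{-r}+Crn(a/x)^{1+\theta}.$$

**Proof.** Let $m=\lfloor x/a\rfloor\ge x/(2a)$. If $rm\ge n$, then $D_n(J)\le na\le rx$. Otherwise let $l=\lceil n/(rm)\rceil\le2n/(rm)$. It suffices to prove the bound $e^{-r}+32r^2l\alpha(m)$, so we may assume $l\alpha(m)\le1/32$.

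Put $R_j=S_{jm}(J)$. Then $R_{j+1}-R_j\ge-x$. If $C_0$ is large, (3.1) gives $\mathbb P(|R_j|>x)\le1/32$ for $j\le l$.

Suppose that $R$ first exceeds $3x$ at time $j\le l$ and that $R_l\le x$. Then $j<l$ and $R_l-R_{j+1}<-x$. The first passage event and this last event are separated by $m$ observations. Summing over $j$, we get

$$\mathbb P(\max_{j\le l}R_j>3x)\le\tfrac1{32}+\tfrac1{32}+l\alpha(m)\le\tfrac3{32}.$$

Reversing time gives the same bound for $\max_{j\le l}(R_l-R_j)$. Outside an event of probability $7/32$, then, $-4x\le R_j\le3x$ for all $j\le l$.

Let $\eta(t)$ be the least $j\ge1$ such that the fall of $R$ on $[t,t+j-1]$ exceeds $7x$, or $\infty$ if there is none. By the above,

$$\mathbb Ee^{-2\eta(t)/l}\le7/32+e^{-2}<e^{-1}.$$

Define $\tau_0=0$ and $\tau_{i+1}=\tau_i+\eta(\tau_i)$. The fall of $R$ on $[\tau_i,\tau_{i+1}]$ is at most $9x$. Also $\{\tau_i=t\}\in\mathscr M_{-\infty}^{(t-1)m}$, whereas $\eta(t)$ is $\mathscr M_{tm+1}^\infty$-measurable.

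Let $\eta_1,\eta_2,\dots$ be independent copies of $\eta(0)$, and put $h_i(t)=\mathbb P(t+\eta_1+\dots+\eta_{3r-i}\le rl)$. Then

$$\mathbb Eh_{i+1}(\tau_{i+1})=\sum_{0\le t<rl}\mathbb E\,\mathbf 1\{\tau_i=t\}h_{i+1}(t+\eta(t))\le\mathbb Eh_i(\tau_i)+rl\alpha(m).$$

Since $h_0(0)\le e^{2r}e^{-3r}$, we obtain $\mathbb P(\tau_{3r}\le rl)\le e^{-r}+3r^2l\alpha(m)$. If $\tau_{3r}>rl$, the fall of $R$ on $[0,rl]$ is at most $27rx$, and so $D_n(J)\le27rx+2x$. □

From now on $T_n$ is a set of points $-\infty=t_0<\dots<t_n=\infty$ with $F(t_i)=i/n$.

**Proof of Theorem 2.2.** If $U_n$ has a continuous weak limit, then $\|U_n*K_n-U_n\|\to0$ in probability by asymptotic equicontinuity. This gives sufficiency. For the converse, assume (W). In view of Theorem 2.1 we only need to prove (1.2).

Let $s<t$ and $F(t)-F(s)\le2^{-l}$. Apply Lemma 3.2 with $\theta=1$, $r=2l$ and $x=C_0\sqrt{n/r}\,(d(s,t)+2^{-l/10})+C_0$. This gives

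$$\mathbb P\Big(U_n(s)-U_n(t)>C\big(\sqrt l\,(d(s,t)+2^{-l/10})+ln^{-1/2}\big)\Big)\le Cl^22^{-1.8\,l}.\tag{3.7}$$

We use the majorizing measure theorem (Talagrand, 2005, Chapter 2). It states that every finite set $T$ has increasingly fine partitions $\mathscr A_j$, $j\ge0$, with at most $2^{2^j}$ cells, such that

$$\max_{t\in T}\sum_j2^{j/2}\operatorname{diam}_dA_j(t)\le C\,\mathbb E\max_{s,t\in T}|V(s)-V(t)|.\tag{3.8}$$

Here $A_j(t)$ is the cell containing $t$.

Let $\mathscr D_l$ be the partition of $T_n$ according to the dyadic interval of length $2^{-l}$ containing $F(t)$. Given $\varepsilon>0$, (3.6) provides $p$, independent of $n$, such that the expectation in (3.8) is at most $\varepsilon$ for each cell $T$ of $\mathscr D_p$. Treating these cells separately, we obtain partitions $\mathscr A_j$ of $T_n$ with at most $2^{p+2^j}$ cells, for which the left side of (3.8) is at most $C\varepsilon$.

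Let $l_i=\lceil8\cdot2^{i/2}\rceil$, and let $\mathscr P_i$ be the common refinement of $\mathscr A_{\lfloor i/2\rfloor}$ and $\mathscr D_{l_i}$. Since $9\sqrt2<12.8$, the partition $\mathscr P_{i+1}$ has at most $2^{p+1+1.6\,l_i}$ cells.

As (3.7) is one-sided, we chain from both ends of each cell. Let $\pi_i^-(t)$ and $\pi_i^+(t)$ be the least and greatest points of the cell of $\mathscr P_i$ containing $t$. Then

$$\pi_i^-(t)\le\pi_{i+1}^-(t)\le t\le\pi_{i+1}^+(t)\le\pi_i^+(t),$$

with equality throughout once $2^{l_i}>n$. Fix $i_0$, and apply (3.7) to all pairs $(\pi_i^-,\pi_{i+1}^-)$ and $(\pi_{i+1}^+,\pi_i^+)$ with $i\ge i_0$ and $2^{l_i}\le n$. Outside an event of probability $C2^p\sum_{i\ge i_0}l_i^22^{-l_i/5}$, we get

$$U_n(\pi_{i_0}^-(t))-\Delta\le U_n(t)\le U_n(\pi_{i_0}^+(t))+\Delta\quad\text{for all }t\in T_n,$$

where

$$\Delta=C\Big(\varepsilon+\sum_{i\ge i_0}l_i^{1/2}2^{-l_i/10}+n^{-1/2}\log n\Big).$$

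The number of points $\pi^\pm_{i_0}(t)$ is bounded in $n$. By Theorem 2.1(a) we may therefore replace $U_n$ by $\widehat U_n$ at these points, with error $o_P(1)$. For $t_i\le x\le t_{i+1}$, monotonicity gives $U_n(t_i)-n^{-1/2}\le U_n(x)\le U_n(t_{i+1})+n^{-1/2}$. So, outside the same event and for large $n$,

$$\|U_n-\widehat U_n\|\le\Delta+\sup_{|F(s)-F(t)|\le2^{1-l_{i_0}}}|\widehat U_n(s)-\widehat U_n(t)|+o_P(1).$$

Let $n\to\infty$, then $i_0\to\infty$, then $\varepsilon\to0$. By (W) and (3.6) we obtain (1.2). □

When $\theta<1$, the bound of Lemma 3.2 may be too weak for a union bound over intervals. We use instead the covariance inequality of Dehling and Philipp (1982). If $\xi$ and $\eta$ are Hilbert space valued, have norms at most $\sqrt s$, and are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le10\alpha s$.

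Apply this to the indicators of two random subsets $\Xi,H$ of a finite set, each with at most $s$ elements. It gives

$$\mathbb E|\Xi\cap H|\le\mathbb E|\Xi|\,\max_j\mathbb P(j\in H)+10\alpha s.\tag{3.9}$$

We combine (3.9) with a stopping argument of Hoffmann-Jørgensen type.

**Lemma 3.3.** *Let $c,y>0$ and $\delta=n^{-c}$. Let $Y_i(J)\ge-y$ be random variables, where $1\le i\le l$ and $J$ runs through a set of at most $n^2$ indices. Suppose that for each $i$ the strong mixing coefficient between $(Y_j(\cdot))_{j<i}$ and $(Y_j(\cdot))_{j>i}$ is at most $\delta/l$. Suppose also that the fall $D(J)$ of the partial sums of $Y_i(J)$ satisfies $\mathbb P(D(J)>y)\le\delta$ for each $J$. Then*

$$\mathbb P(\max_JD(J)>C_cy)\le C_cn^{-c/2},$$

*where $C_c$ depends only on $c$.*

**Proof.** Let $Q(z)$ be the number of $J$ with $D(J)>z$. Fix $z\ge y$ and $s>0$. Let $\tau_J$ be the first $i$ for which the fall on $[0,i]$ exceeds $z$. The fall up to time $\tau_J+1$ is at most $3z$. So $D(J)>4z$ implies that the fall on $[\tau_J+1,l]$ exceeds $z$.

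Let $\Xi_i=\{J:\tau_J=i\}$, replaced by $\emptyset$ if more than $s$ indices have $\tau_J\le i$. Let $H_i$ be the set of $J$ whose fall on $[i+1,l]$ exceeds $z$, replaced by $\emptyset$ if it has more than $s$ elements. Then $\sum_i|\Xi_i|\le s$.

On $\{Q(z)\le s\}$ we have $Q(4z)\le\sum_i|\Xi_i\cap H_i|$. By (3.9) this sum has expectation at most $11\delta s$. Hence

$$\mathbb P(Q(4z)>s\delta^{1/2})\le\mathbb P(Q(z)>s)+11\delta^{1/2}.$$

Start with $z=y$ and $s=n^2$. After $\lfloor4/c\rfloor+1$ iterations the bound on the number of indices is below 1. □

**Proof of Theorem 2.3.** For $0<a\le1$, let $\mathscr J(a)$ be the family of intervals $(s,t]$ with $s<t$ in $T_n$ and $F(t)-F(s)\le a$. We first derive two general estimates.

Let $0<c\le1/2$, $\sqrt n\le n'\le n$, $x\ge\sqrt{n'}$ and $n(a/x)^{1+\theta}\le n^{-2c}$. For large $n$ we then have

$$\mathbb P\Big(\min_{J\in\mathscr J(a)}S_{n'}(J)<-C_cx\log n\Big)\le C_cn^{-c/2}.\tag{3.10}$$

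Indeed, Lemma 3.2 with $r=\lceil\log n\rceil$ gives $\mathbb P(D_{n'}(J)>29rx)\le n^{-c}$. Split $S_{n'}(J)$ into $l$ blocks of length $m=\lfloor x/a\rfloor$, the last possibly shorter. Each block sum is at least $-x$, so the case $l=1$ is trivial. For $l\ge2$ we have $l\alpha(m)\le2n\alpha(m)/m\le n^{-c}$, and Lemma 3.3 applies with $y=29rx$.

The second estimate is a form of Esseen's smoothing inequality. Let $G$ be bounded and measurable, with $G(t)-G(s)\ge-z$ whenever $0\le t-s\le2w$. If $K$ gives mass at least $3/4$ to $[-w,w]$, then

$$\|G\|\le2\|G*K\|+\tfrac32z.\tag{3.11}$$

This follows from the two inequalities

$$G*K(x+w)\ge\tfrac34(G(x)-z)-\tfrac14\|G\|,\qquad G*K(x-w)\le\tfrac34(G(x)+z)+\tfrac14\|G\|.$$

Take $G=n^{1/2}U_n$ and $K=K_N$ with $N\ge n$, and approximate intervals from inside by intervals with endpoints in $T_n$. Since $f$ is bounded, (K$_b$) gives

$$n^{1/2}\|U_n\|\le2n^{1/2}\|U_n*K_N\|+2\max_{J\in\mathscr J(a)}S_n(J)^-+3,\qquad a=CN^{-b},\tag{3.12}$$

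where $z^-=\max(-z,0)$.

*Part* (a). Take $N=n$, so that $\|U_n*K_N\|=\|\widehat U_n-B_n\|=O_P(1)$. Fix $\varepsilon>0$ and put

$$x=\varepsilon\sqrt n/\ell_n,\qquad y=\varepsilon\sqrt n\,\ell_n .$$

By (3.12) it suffices to show that $\min_{J\in\mathscr J(a)}S_n(J)\ge-Cy$ with probability tending to 1, with $C$ independent of $\varepsilon$. All estimates below are for large $n$.

Divide $\{1,\dots,n\}$ into $l=\lceil\log^4n\rceil$ consecutive blocks whose lengths differ by at most 1. Write accordingly $S_n(J)=\sum_{i\le l}W_i(J)$. For a block length $n'$, the quantity $n(a/\sqrt{n'})^{1+\theta}$ is bounded by a negative power of $n$, because $(1+\theta)(1+2b)>2$. So (3.10) applies to every block. With probability tending to 1,

$$W_i(J)\ge-C\sqrt n/\log n\ge-x\quad\text{for all }i\text{ and }J.\tag{3.13}$$

We truncate by means of

$$h(z)=x\big(\sin(z/x)+\cos(z/x)-1\big)=x\operatorname{Re}\big((1-i)(e^{iz/x}-1)\big).$$

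This function satisfies $h(z)\le z$ for $z\ge-x$, and its range has length less than $3x$. For any random variables $W$ and $W'$,

$$|\mathbb Eh(W)|\le2x|1-\mathbb Ee^{iW/x}|,\qquad \mathbb E(h(W)-h(W'))^2\le4x^2|1-\mathbb Ee^{i(W-W')/x}|.\tag{3.14}$$

Put $\xi_i(J)=h(W_i(J))-\mathbb Eh(W_i(J))$. By (3.6), $\max_J\sigma(J)\to0$. So (3.2) and (3.14) give

$$\sum_i|\mathbb Eh(W_i(J))|\le C(n\sigma^2(J)/x+lx^{1-\kappa})\le y.$$

On the event (3.13) we therefore have

$$S_n(J)\ge\sum_i\xi_i(J)-y.\tag{3.15}$$

By Sudakov's minoration there is $\mathscr J_0\subset\mathscr J(a)$ with $\log|\mathscr J_0|\le C(\log n)^{1/2}$, such that each $J$ has some $J'\in\mathscr J_0$ with $\sigma(J-J')\le(\log n)^{-1/4}$. Here $J-J'$ is the difference of the associated measures. Again by (3.2) and (3.14),

$$\sum_i\mathbb E\xi_i(J')^2\le Cn,\qquad \sum_i\mathbb E(\xi_i(J)-\xi_i(J'))^2\le Cn(\log n)^{-1/2}.\tag{3.16}$$

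We now use Rio's coupling (Rio, 2017, Chapter 5). If $Y$ takes values in an interval of length $z$ and has mixing coefficient $\alpha$ with a $\sigma$-field, then on an enlarged space there is a copy $Y^*$ of $Y$, independent of that $\sigma$-field, with $\mathbb E|Y-Y^*|\le2z\alpha$.

Let $Y_i$ be a centered function of the $i$th block, with $|Y_i|\le6x$ and $\sum\mathbb EY_i^2\le v$. Couple the even and the odd terms separately with independent variables, and apply Bennett's inequality to each group. The total coupling error has mean at most $24lx\,\alpha(\lfloor n/l\rfloor)$. For every set $I$ of indices we obtain

$$\mathbb P\Big(\Big|\sum_{i\in I}Y_i\Big|>3y\Big)\le4\Big(1+\frac{6xy}v\Big)^{-y/(12x)}+n^{-\theta/2}.\tag{3.17}$$

Note that $xy=\varepsilon^2n$ and $y/x=\log n/\log\log n$.

For $Y_i=\xi_i(J')$, the right side of (3.17) is $o(1/|\mathscr J_0|)$ by (3.16). Hence, with probability tending to 1, $\sum_i\xi_i(J')\ge-3y$ for all $J'\in\mathscr J_0$.

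For $Y_i(J)=\xi_i(J)-\xi_i(J')$, the right side of (3.17) is at most $n^{-1/25}+n^{-\theta/2}$. Summing over the at most $l^2$ intervals $I$, we see that the fall of the partial sums exceeds $3y$ with probability at most $n^{-c}$, where $c=\min(1/26,\theta/3)$. Lemma 3.3 now shows that, with probability tending to 1, $\sum_iY_i(J)\ge-3C_cy$ for all $J$. Since $c$ does not depend on $\varepsilon$, (3.15) proves (a).

*Part* (b). Here we apply (W) at a much larger sample size. Fix $\nu>\gamma(\theta,b)+1/2\ge1/2$ and let $N=\lceil n^{2\nu}\rceil$. With $x=n^\nu$ we have

$$n(a/x)^{1+\theta}\le Cn^{1-\nu(1+2b)(1+\theta)},$$

and the exponent is negative. By (3.10), the maximum in (3.12) is $O_P(n^\nu\log n)$.

It remains to estimate

$$A=n^{1/2}U_n*K_N=\sum_{i=1}^n\big(K_N(\cdot-X_i)-F*K_N\big).$$

Let $m=\lfloor n^\nu\rfloor$, and let $A'$ be the corresponding sum over $n+m<i\le N$. Then

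$$\|A+A'\|\le N^{1/2}\|\widehat U_N-B_N\|+m=O_P(n^\nu).$$

Fix $\nu'>\nu$ and put $y=n^{\nu'}$. The event $E=\{\|A+A'\|\le y\}$ has probability tending to 1.

Let $T$ consist of $n-1$ points at which $F*K_N$ takes the values $i/n$, $0<i<n$. By monotonicity, $\|A\|\le\max_T|A|+1$. By (3.1) there is $c>0$ such that $\mathbb P(|A(t)|>y)$, $\mathbb P(|A'(t)|>y)$ and $\alpha(m)$ are all at most $\delta=n^{-c}$ for large $n$. For $j\ge1$ put

$$\Xi_j=\{t\in T:|A(t)|>jy\},\qquad H_j=\{t\in T:|A'(t)|>jy\}.$$

On $E$ we have $\Xi_{j+1}\cup H_{j+1}\subset\Xi_j\cap H_j$. Apply (3.9) to $\Xi_j$ and $H_j$, each replaced by $\emptyset$ when it has more than $s$ elements. This gives

$$\mathbb P\big(E,\ |\Xi_j\cup H_j|\le s,\ |\Xi_{j+1}\cup H_{j+1}|>s\delta^{1/2}\big)\le11\delta^{1/2}.$$

Starting with $s=n$, we find after a bounded number of steps that $\Xi_j$ is empty with probability tending to 1. So $\|A\|=O_P(n^{\nu'})$, and (3.12) gives $\|U_n\|=O_P(n^{\nu'-1/2})$. Since $\nu'$ can be any number above $\gamma(\theta,b)+1/2$, part (b) follows. □

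**Proof of Theorem 2.4.** We superpose independent components acting on widely separated time scales, a device familiar from counterexamples such as that of Herrndorf (1983). Each component perturbs the law of the observations during rare, long episodes. We may assume $\lambda\le1$ and $r_n\ge1$.

*Step 1: one component.* Let $L,M$ be positive integers and let $0<\rho\le1/(4L)$. Let $\Gamma$ be a random Lipschitz function, vanishing outside $[0,1]$ and having finitely many possible values, of the form

$$\Gamma=\mathbb E\Gamma+M^{-1}\sum_{m=1}^M\xi_m\Lambda_m .$$

Here $\Lambda_m$ is continuous, vanishes outside the cell $[(m-1)/M,m/M]$ and has $\|\Lambda_m\|\le1$. The $\xi_m$ are centered, with $|\xi_m|\le1$ and $\mathbb E\xi_m^2\le p$.

For $s\in\mathbb Z$ take copies $\Gamma_s$ of $\Gamma$, with coefficients $\xi_{s,m}$, and Bernoulli($\rho$) variables $\eta_s$, all independent. Put

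$$\chi_s=\eta_s\prod_{0<t<L}(1-\eta_{s-t}),\qquad \rho'=\mathbb E\chi_s\in[3\rho/4,\rho].$$

If $\chi_s=1$, we call $[s,s+L)$ an episode. Episodes are disjoint. Distinct $\chi_s$ are either mutually exclusive or independent, so their covariances are nonpositive. Define

$$\Psi_i=\sum_{i-L<s\le i}(\chi_s\Gamma_s-\rho'\mathbb E\Gamma),\qquad P_n=n^{-1/2}\sum_{i=1}^n\Psi_i .$$

Let $c_s$ be the fraction of the integers in $[s,s+L)$ that lie in $[1,n]$, so that $\sum_sc_s=n$. Then $P_n=P_n^{(1)}+P_n^{(2)}$, where

$$P_n^{(1)}=\frac L{\sqrt n}\,\mathbb E\Gamma\sum_sc_s(\chi_s-\rho'),\qquad P_n^{(2)}=\frac L{M\sqrt n}\sum_m\zeta_m\Lambda_m,\qquad\zeta_m=\sum_sc_s\chi_s\xi_{s,m}.$$

A variance bound, and Bernstein's inequality conditionally on $(\chi_s)$, give

$$\mathbb E\|P_n^{(1)}\|\le L\sqrt\rho\,\|\mathbb E\Gamma\|,\qquad \mathbb E\max_m|\zeta_m|\le\min\big\{n\rho,\ (2pn\rho\log2M)^{1/2}+\log2M\big\}.\tag{3.18}$$

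Let $q\ge1$ and $n=\lceil q/\rho\rceil\ge4L$. The number of episodes contained in $[1,n]$ has mean in $[q/2,2q]$ and variance at most $2q$. So, with probability at least $1-C/q-2L\rho$,

$$[1,n]\text{ contains between }q/4\text{ and }3q\text{ episodes and meets no other.}\tag{3.19}$$

*Step 2: superposition.* Write $k_a=a^{-1}k(\cdot/a)$. Suppose that we have independent components, indexed by $j\ge1$, of which the $j$th satisfies:

- (i) $\Psi_i'\ge-2$ almost everywhere;
- (ii) $\mathbb E\|P_n*k_a\|\le C$ for all $n$ and all $a\ge a_n$, with $C$ independent of $j$;
- (iii) $L^2\rho\sup_x\mathbb E\Gamma(x)^2\le1$;
- (iv) $4L\rho\le2^{-j}\lambda(2L)$.

Before choosing the components, fix disjoint intervals $I_j=[x_j,x_j+d_j]$ with $0<d_j\le1$ on which $f>0$. Put $\omega_j=\frac12d_j\min_{I_j}f$, so that $\sum\omega_j\le1/2$. Transfer the functions of the $j$th component to $I_j$ by the map $g\mapsto\omega_jg((\cdot-x_j)/d_j)$, and call the results $\Psi_{j,i}$ and $P_{j,n}$. By (i),

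$$G_i=F+\sum_j\Psi_{j,i}$$

is a continuous d.f., and $\mathbb EG_i=F$. Let $X_i=G_i^{-1}(\upsilon_i)$, where the $\upsilon_i$ are further independent uniform variables. This sequence is stationary with marginal density $f$.

To bound $\beta(n)$, replace all the underlying variables with time index $s\le0$ by independent copies. This produces a copy of $(X_i)_{i\ge n}$ independent of $(X_i)_{i\le0}$. At times $i\ge n$, the $j$th component is unchanged if $n\ge2L_j$. It is also unchanged if its old and new $\eta_s$ vanish for $-2L_j<s\le0$. Hence, by (iv),

$$\beta(n)\le\sum_{j:\,2L_j>n}4L_j\rho_j\le\lambda(n).$$

Next write

$$U_n=U_n^0+\sum_jP_{j,n},\qquad U_n^0=n^{-1/2}\sum_{i=1}^n(\mathbf 1\{X_i\le\cdot\}-G_i).$$

Given $(G_i)$, the $X_i$ are independent. The empirical process of independent variables converges to a continuous centered Gaussian process if the averaged d.f.'s converge to a continuous d.f. and the covariances converge (Shorack and Wellner, 1986, Section 3.3). By the ergodic theorem, both conditions hold a.s. So $U_n^0$ converges conditionally to a process $V_0$ with the nonrandom covariance $F(s\wedge t)-\mathbb EG_0(s)G_0(t)$.

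Each $P_{j,n}$ is a normalized sum of bounded, finitely dependent vectors in a finite-dimensional space of continuous functions. It therefore converges to a centered Gaussian process $V_j$. Any finitely many of these convergences hold jointly, with independent limits, and they are unaffected by convolution with $K_n$.

By (ii), $\mathbb E\|P_{j,n}*K_n\|\le C\omega_j$ for all $n$, and hence $\mathbb E\|V_j\|\le C\omega_j$. By (A), $\|B_n\|\le Cn^{1/2}a_n^2\to0$. The approximation theorem of Billingsley (1968, Theorem 4.2) now gives (W) with $V=\sum_{j\ge0}V_j$.

For $i\ne0$, the $i$th term of (1.1) equals $\sum_j\mathbb E\Psi_{j,0}(s)\Psi_{j,i}(t)$. For $i=0$ the covariance of $V_0$ must be added. Since $\mathbb E\Psi_0(x)^2\le L\rho\,\mathbb E\Gamma(x)^2$, condition (iii) gives

$$\sum_i|\mathbb E\Psi_{j,0}(s)\Psi_{j,i}(t)|\le4\omega_j^2.$$

So (1.1) converges absolutely and is the covariance of $V$. Finally, because the $I_j$ are disjoint,

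$$\|U_n\|\ge\|P_{j,n}\|-\|U_n^0\|,\qquad\|U_n^0\|=O_P(1).\tag{3.20}$$

*Step 3: cases* (a) *and* (b). Let $M$ be large and $L\ge4M^2$, and put

$$\rho=(M/L)^2,\qquad w=M/L,\qquad p=1/\log2M .$$

At the left end of each cell place two adjacent slots of length $w$. Independently for each cell, select the first slot with probability $p$ and the second otherwise. Spread mass $1/M$ uniformly over each selected slot. Let $\Gamma$ be the resulting d.f. minus the uniform d.f. on $[0,1]$.

Then $\Lambda_m$ is the tent of height 1 over the two slots of cell $m$, and the $\xi_m+p$ are independent Bernoulli($p$) variables. We have $\|\Gamma\|\le1/M$ and $-1\le\Gamma'\le1/(Mw)=1/(L\rho)$. These bounds give (i) and (iii).

By (3.18), $\mathbb E\|P_n^{(1)}\|\le1$. Also $\|P_n^{(2)}\|=(n\rho)^{-1/2}\max_m|\zeta_m|$. Put $n^*=\lceil\rho^{-1}\log^22M\rceil$. Then (3.18) shows that $\mathbb E\|P_n^{(2)}\|$ is at most 3 for $n\ge n^*$, and at most $\log2M$ for $n<n^*$.

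In the second range we use that $P_n^{(2)}$ vanishes outside a set of measure $2Mw=2M\sqrt\rho$. For $n<n^*$ and $a\ge a_n$ this gives

$$\mathbb E\|P_n^{(2)}*k_a\|\le2\|k\|M\sqrt\rho\,(\log2M)/a_{n^*}.$$

Consequently (ii) and (iv) hold provided that

$$\sqrt{n^*}\,a_{n^*}\ge M\log^22M,\qquad L\lambda(2L)\ge2^{j+2}M^2.\tag{3.21}$$

Now take $q=\log M/(6\log\log2M)$, so that $p^{3q}=M^{-1/2}$, and let $n_j=\lceil q/\rho\rceil$. Condition on episodes satisfying (3.19). With probability at least $1-e^{-\sqrt M}$, some cell selects its first slot in every one of these episodes. For that cell, $\zeta_m\ge(1-p)q/4$. Thus, if $M=M_j\to\infty$,

$$\mathbb P(\|P_{j,n_j}\|\ge c\,\omega_j\sqrt{q_j})\to1.\tag{3.22}$$

In case (a), choose $M_j$ so large that $\omega_j\sqrt{q_j}\ge j$. The first inequality in (3.21) holds for all large $L$, and the second for infinitely many $L$. Choose $L_j$ satisfying both. Then (3.20) and (3.22) give (2.1).

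In case (b), take $M=\lfloor L^\delta\rfloor$ with $0<\delta<\min\{(1-\theta)/2,\ 1/2-b\}$. Since $n^*\ge L$, both inequalities in (3.21) hold for large $L$. For such $L$ we also have $L\le n_j\le L^2$, so $\sqrt q\ge c\,\ell_{n_j}$. As $r_n=o(\ell_n)$, we can choose $L_j$ so large that $\omega_j\sqrt{q_j}\ge jr_{n_j}$. Again (2.1) follows.

*Step 4: case* (c). Let $\Theta\not\equiv0$ be smooth and supported in $[0,1]$, with $\|\Theta'''\|\le1$. Put $\Lambda_m(x)=\Theta''(Mx-m+1)$. Let $\Gamma=\pm M^{-1}\Lambda_m$, where the sign and the index $m$ are independent and uniformly distributed. Then $\mathbb E\Gamma=0$, we may take $p=1/M$, and (i) holds.

Choose $\delta$ with

$$\frac{2b}{1+2b}<\delta<1,\qquad\frac{1-\delta}{1+\theta}-\frac12>\gamma .$$

This is possible because $\gamma<\gamma(\theta,b)$. Note that $\delta>1/3$. Let $M=\lceil L^\delta\rceil$, and define $\rho$ by equality in (iv). Then $L^2\rho M^{-3}\le L^{1-3\delta}\le1$, which gives (iii).

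The function $P_n$ is the second derivative of a compactly supported function bounded by $CM^{-2}\|P_n\|$. Integrate by parts twice, and use $a_n\ge cn^{-b}$ and $1/(2b)\le2$. For $a\ge a_n$ this gives

$$\|P_n*k_a\|\le C\min\{1,(Ma)^{-2}\}\|P_n\|\le C\min\{1,n^{1/2}M^{-1/(2b)}\}\|P_n\| .$$

Together with (3.18) we obtain, uniformly in $n$,

$$\mathbb E\|P_n*k_a\|\le C(L^{1-3\delta}\log2M)^{1/2}+CL^{1-\delta(1+2b)/(2b)}\log2M .$$

Both powers of $L$ are negative, so (ii) holds for large $L$.

Take $q=j$ and $n_j=\lceil j/\rho\rceil\le C_jL^{1+\theta}$. Given (3.19), the episodes use distinct cells with probability at least $1-9j^2/M$. In that case

$$\|P_{j,n_j}\|=\omega_j\|\Theta''\|\,LM^{-1}n_j^{-1/2}\ge c_j\,n_j^{(1-\delta)/(1+\theta)-1/2},$$

where $c_j>0$ does not depend on $L$. Choose $L_j$ so large that $M\ge j^3$ and the right side exceeds $jn_j^\gamma$. Then (3.20) gives (2.1). □

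## References

Beutner, E. and H. Zähle (2023). Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process. *Bernoulli* **29**, 205–228.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *J. Theoret. Probab.* **28**, 1028–1037.

Dedecker, J., M. Kroll, F. Merlevède and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Degenhardt, H.J.A., M.L. Puri, S. Sun and M.C.A. van Zuijlen (1996). Characterization of weak convergence for smoothed empirical and quantile processes under φ-mixing. *J. Statist. Plann. Inference* **53**, 285–295.

Dehling, H., O. Durieu and D. Volný (2009). New techniques for empirical processes of dependent data. *Stochastic Process. Appl.* **119**, 3699–3718.

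Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10**, 689–701.

Doukhan, P., P. Massart and E. Rio (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 393–427.

Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statistica Neerlandica* **37**, 73–83.

Giné, E. and R. Nickl (2008). Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields* **141**, 333–387.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.* **11**, 809–813.

Nadaraya, E.A. (1964). Some new estimates for distribution functions. *Theory Probab. Appl.* **9**, 497–500.

Radulović, D. and M. Wegkamp (2009). Uniform central limit theorems for pregaussian classes of functions. In: *High Dimensional Probability V*, IMS Collections **5**, 84–102.

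Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

Shorack, G.R. and J.A. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

Talagrand, M. (2005). *The Generic Chaining*. Springer, Berlin.

van der Vaart, A.W. (1994). Weak convergence of smoothed empirical processes. *Scand. J. Statist.* **21**, 501–504.

Yukich, J.E. (1992). Weak convergence of smoothed empirical processes. *Scand. J. Statist.* **19**, 271–279.
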